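\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Sharp Bounds on the Metric Entropy and $n$-widths of Shallow Neural Networks in $L^p$ and in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siegel and Xu proved that the unit ball of the variation space of shallow ReLU$^k$ networks has $L^2$ entropy numbers of order $n^{-\frac12-\frac{2k+1}{2d}}$, with undetermined constants depending on the dimension $d$. We strengthen this theorem in three ways. First, we find the order of the entropy numbers jointly in $n$ and $d$, for $1\le p\le 2$ and all $n\ge d^{k+1}$, when the domain is the Euclidean ball. For $n\ge 2^d$ the optimal constant has order $d^{\frac14-k}\sqrt{\log d}$. Second, in fixed dimension we show that the rate holds without logarithmic factors in every $L^p$ in which the class is compact, including $L^\infty$ when $k\ge1$. Third, we determine the decay exponent of the Gelfand widths in every such $L^p$. In contrast to the entropy, it depends on $p$.
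\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
A shallow ReLU$^k$ neural network is a linear combination of ridge functions $\sigma_k(\omega\cdot x+b)$, where $\sigma_k(t)=\max(0,t)^k$ and $\sigma_0$ is the indicator function of $[0,\infty)$. We are interested in the size of the set of networks whose outer coefficients are bounded in $\ell^1$.

Fix integers $d\ge2$ and $k\ge0$ and a bounded domain $\Omega\subset\R^d$. Let $R=\sup_\Omega|x|$ and $c_1<-R<R<c_2$, and consider the dictionary
\[
\mathbb{P}_k^d=\{\sigma_k(\omega\cdot x+b):\ \omega\in S^{d-1},\ b\in[c_1,c_2]\}.
\]
We write $B_1(\D)$ for the closed absolutely convex hull of a dictionary $\D$, and put $K=B_1(\mathbb{P}_k^d)$, with the closure taken in $L^2(\Omega)$. The gauge of $K$ is the variation norm $\|\cdot\|_\cK$.

Let $A$ be a symmetric convex subset of a Banach space $X$. The entropy number $\epsilon_n(A)_X$ is the infimum of the radii for which $2^n$ balls cover $A$. The Gelfand width $d^n(A)_X$ is the infimum of $\sup_{f\in A\cap U}\|f\|_X$ over closed subspaces $U$ of codimension at most $n$. These two quantities describe recovery from $n$ bits and from $n$ linear measurements. The Bernstein width $b_n(A)_X$ is the supremum of all $r$ such that $A$ contains the ball of radius $r$ of some $n$-dimensional subspace. Throughout,
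\[
\alpha=\frac12+\frac{2k+1}{2d},\qquad \beta=\frac{k+d/p}{d-1}.
\]
Implied constants may depend on $k,d,p,\Omega,c_1,c_2$, except where we say otherwise.

\subsection{Prior Results}
Approximation rates for these classes go back to Barron \cite{barron} and Makovoz \cite{makovoz}, and the entropy of general convex hulls is studied in \cite{ballpajor,ckp}. The main theorem of Siegel and Xu \cite{sx} is
\begin{equation}\label{sx-rate}
\epsilon_n(K)_{L^2(\Omega)}\eqsim n^{-\alpha}.
\end{equation}
They asked for the dependence of the constants on $d$, for the entropy and widths when $p\ne2$, and for a method of bounding Gelfand widths.

Concerning the dimension, Liu, Dadi and Cevher \cite{ldc} bounded the logarithm of the covering number by $Cd\,\epsilon^{-2d/(d+2)}$ for ReLU networks with $\ell^1$-normalized weights. Their constant is explicit, but the exponent is not the optimal one. On the sphere, the Kolmogorov widths can be computed from the spectrum of a kernel \cite{bach,wulong}. This gives a lower bound on the entropy \cite[Section 4]{sx}, but no matching upper bound.

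For $2<p<\infty$, the entropy bound in \cite{sx} is $n^{-\frac12-\frac{pk+1}{pd}}$. Using the discrepancy methods of Matou\v{s}ek \cite{mat95,mat96}, it was shown in \cite{masx} for $k=0$, and by Siegel \cite{siegel} for all $k$, that $n$ neurons approximate each element of $K$ uniformly with error $O(n^{-\alpha})$; see also \cite{bach}. Rounding the parameters of these neurons gives $\epsilon_n(K)_{L^p}\lesssim(n/\log n)^{-\alpha}$ for $(k,p)\neq(0,\infty)$. A lower bound of order $n^{-\alpha}$ follows from the Sobolev embedding in \cite{maosx}, so a logarithmic gap remains. For the analogous problem in the spectral Barron space, see \cite{masx,luhuang}.

Finally, Winckelman \cite{winckelman} recently determined the Gelfand widths of the ReLU class in $L^2$, using Gaussian measurements.

\subsection{Main Results}
Our first result makes \eqref{sx-rate} sharp in the dimension. Let $\Omega$ be the unit ball, let $\mu$ be the uniform probability measure on it, and let $[c_1,c_2]=[-2,2]$. Let $\ell=\ell(n,d)$ be the largest integer with $\binom{d+\ell-1}{d}\le n$. Theorems \ref{hd-upper} and \ref{hd-lower} show that for all $d\ge2$, $n\ge d^{k+1}$ and $1\le p\le2$,
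\begin{equation}\label{main-hd}
\epsilon_n(K)_{L^p(\mu)}\eqsim_k F(n):=\frac{d^{3/4}\sqrt{\log(1+\min(\ell,d))}}{\sqrt n\,\big(\ell(\ell+d)\big)^{\frac{2k+1}{4}}},
\end{equation}
with constants that depend \emph{only on $k$}. As long as $n$ is at most a fixed power of $d$, the index $\ell$ is bounded and $F(n)$ has order $d^{(1-k)/2}n^{-1/2}$. For $n\ge2^d$ we have $\ell\eqsim dn^{1/d}$ with absolute constants, so that
\begin{equation}
\epsilon_n(K)_{L^p(\mu)}\eqsim_k d^{\frac14-k}\sqrt{\log d}\;n^{-\frac12-\frac{2k+1}{2d}},\qquad n\ge\max(2^d,d^{k+1}).
\end{equation}

Our second result closes the logarithmic gap. On every bounded domain, and for all $1\le p\le\infty$ with $(k,p)\ne(0,\infty)$, Theorems \ref{lp-upper} and \ref{lp-lower} give
\begin{equation}\label{main-lp}
\epsilon_n(K)_{L^p(\Omega)}\eqsim b_n(K)_{L^p(\Omega)}\eqsim n^{-\alpha}.
\end{equation}
In the excluded case $K$ is not compact. The new part of \eqref{main-lp} is the upper bound for $p>2$. We derive it from Theorem \ref{general}, which extends the entropy bound of \cite{sx} for smoothly parameterized dictionaries to arbitrary Banach spaces under a vector balancing hypothesis.

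Our third result, Theorems \ref{gelfand-upper} and \ref{lp-lower}, concerns the Gelfand widths. For $2\le p\le\infty$, $(k,p)\ne(0,\infty)$ and $n\ge2$,
\begin{equation}\label{main-gelfand}
\begin{aligned}
&d^n(K)_{L^p(\Omega)}\eqsim n^{-\frac1p-\frac{2k+1}{2d}}&&\text{if }\beta>1/2,\\
n^{-1/2}\lesssim{}&d^n(K)_{L^p(\Omega)}\lesssim n^{-1/2}\log^2n&&\text{if }\beta=1/2,\\
n^{-\beta}\lesssim{}&d^n(K)_{L^p(\Omega)}\lesssim(n/\log n)^{-\beta}&&\text{if }\beta<1/2.
\end{aligned}
\end{equation}
For $1\le p\le2$ the order is $n^{-\alpha}$. Thus $n$ linear measurements are as effective as $n$ bits precisely when $p\le2$.

Section \ref{tools} collects covering estimates. The upper bounds are proved in Section \ref{upper} and the lower bounds in Section \ref{lower}. We close with the questions that remain.

\section{Covering Numbers and Gaussian Widths}\label{tools}
We say that a set is \emph{coded with $b$ bits to accuracy $r$} if at most $2^b$ closed balls of radius $r$ cover it. Bits and accuracies add under Minkowski sums. By comparison of volumes, the accuracy of a code for a subset of an $N$-dimensional subspace can be improved by a factor $t\ge1$ using $O(N\log 2t)$ further bits.

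We use Haussler's theorem \cite{haussler} in the following form. A family of sets of VC-dimension at most $v$ in a probability space $(\Xi,\nu)$ has a $t$-net of size at most $C_vt^{-v}$ for the distance $\nu(S\triangle S')$, for each $0<t\le1$. The half-spaces in $\R^d$ have VC-dimension $d+1$. The dual family, consisting of the sets of half-spaces $\{H:x\in H\}$ for $x\in\R^d$, has VC-dimension at most $d$ \cite[Lemma 3]{masx}.

Let $G$ be the standard Gaussian process on a Hilbert space and put $\cG(A)=\E\sup_{v\in A}|G(v)|$. The following facts hold with absolute constants; see \cite{lt} for the first two and \cite{ptj} for the third.
\begin{itemize}
\item (Dudley) Let $\Lambda\ge1$. If $\|v\|\le\rho$ on $A$, and $A$ is covered by $(e/t)^\Lambda$ balls of radius $t\rho$ for each $0<t\le1$, then $\cG(A)\le C\rho\sqrt\Lambda$.
\item (Sudakov) $A$ is coded with $C\cG(A)^2/r^2$ bits to accuracy $r$.
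\item (Low $M^*$-estimate) If $A\subset\R^N$ is bounded, symmetric and convex, then $d^n(A)_{\ell^2}\le C\cG(A)/\sqrt n$.
\end{itemize}
The next lemma is in the spirit of \cite{ballpajor,ckp}. It lets us apply these bounds to pieces of a dictionary without paying for the logarithm of the number of pieces.

\begin{lemma}\label{pieces}
Let $\D=\D_1\cup\dots\cup\D_m$ be a subset of a Hilbert space $H$ with $\cG(\D_i)\le W$ for all $i$. Then $\epsilon_{Cm}(B_1(\D))_H\le W/\sqrt m$ for an absolute constant $C$. If $\dim H<\infty$, then also $d^{Cm}(B_1(\D))_H\le W/\sqrt m$.
\end{lemma}
\begin{proof}
In an absolutely convex combination, round the total weight given to each $\D_i$ up to a multiple of $1/m$. This shows that $B_1(\D)$ is covered by the closures $A_\nu$ of the sets $m^{-1}\sum_i\nu_iB_1(\D_i)$, where the $\nu_i\ge0$ are integers with $\sum_i\nu_i\le2m$. There are $\binom{3m}{m}\le8^m$ such sets, and $\cG(A_\nu)\le2W$. Sudakov's inequality gives the first claim.

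Let $r=W/\sqrt m$ and let $U$ be the ball of radius $2r$ about $0$. The supremum of $|G|$ over $A_\nu\cap U$ is a $2r$-Lipschitz function of a standard Gaussian vector. Gaussian concentration therefore gives
\[
\cG(B_1(\D)\cap U)\le2W+2r\sqrt{2\log8^m}\le7W.
\]
By the low $M^*$-estimate, $B_1(\D)\cap U$ has a section of codimension at most $Cm$ and radius at most $r$. By convexity, the same subspace cuts $B_1(\D)$ in a set of radius at most $r$.
\end{proof}

\section{Upper Bounds for Parameterized Dictionaries}\label{upper}
\subsection{Dictionaries with balanced interpolation errors}
\begin{definition}
Let $0<\gamma\le1$. A subset $E$ of a Banach space $X$ is $(\gamma,B)$-balanced if for all $m\ge1$ and all $e_1,\dots,e_m\in E$, not necessarily distinct, there are signs $\varepsilon_i$ with $\|\sum_i\varepsilon_ie_i\|_X\le Bm^{1-\gamma}$.
\end{definition}

Fix a degree $\kappa$ and nodes in $(0,1)^d$ that are unisolvent for polynomials of degree at most $\kappa$. For a map $\cP:[0,1]^d\to X$, let $\cP_j$ be its piecewise polynomial interpolant at the copies of these nodes in the dyadic cubes of side $2^{-j}$. Boundary points are assigned to cubes so that the partitions are nested. Let
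\[
E_j=\{\cP(z)-\cP_j(z):z\in[0,1]^d\}.
\]

\begin{theorem}\label{general}
Let $X$ be a Banach space and $s>0$. If $E_j$ is $(\gamma,B2^{-js})$-balanced for every $j\ge0$, then $\D=\cP([0,1]^d)$ satisfies
\[
\epsilon_n(B_1(\D))_X\lesssim n^{-\gamma-\frac sd},
\]
with a constant independent of $n$.
\end{theorem}
If $X$ has type 2 and $\cP$ has smoothness $s$, random signs verify the hypothesis with $\gamma=1/2$, and we recover \cite[Theorem 4]{sx}. We keep the multilevel decomposition from that proof. The type-2 estimate on each level is replaced by the following lemma, which uses the halving argument of discrepancy theory \cite{lsv,mat96}.

\begin{lemma}\label{halving}
Let $E$ be $(\gamma,B)$-balanced with at most $N$ elements. For every real $m>0$, the set $B_1(E)$ is coded with $O(m\log(2+N/m))$ bits to accuracy $O_\gamma(Bm^{-\gamma})$.
\end{lemma}
\begin{proof}
For $m<1$, use the ball of radius $B$ about $0$. Otherwise, let $S_q$ be the set of sums $2^{-q}\sum_{i\in I}e_i$ with $e_i\in\pm E$ and $|I|\le2^q$. The union of the $S_q$ is dense in $B_1(E)$. Given such a sum with $q\ge1$, choose balancing signs, keep the terms with the less frequent sign, and double their weights. The result lies in $S_{q-1}$ and differs from the original by $\pm2^{-q}\sum_i\varepsilon_ie_i$, which has norm at most $B2^{-q\gamma}$. By iteration, $S_q$ is an $O_\gamma(B2^{-q\gamma})$-net for $B_1(E)$. Take $2^q\le m<2^{q+1}$ and note that $|S_q|\le\binom{2N+2^q}{2^q}$.
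\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Put $\cP_{-1}=0$, and let $\D_j$ be the set of values of $\cP-\cP_{j-1}$ at the nodes of level $j$. Then $|\D_j|\lesssim2^{jd}$, and $\D_j\subset E_{j-1}$ for $j\ge1$. On each cube of level $j$, the map $\cP_j-\cP_{j-1}$ is a polynomial with nodal values in $\D_j$. Its values therefore lie in $CB_1(\D_j)$, where $C$ is the Lebesgue constant of the nodes. Since $\cP_j\to\cP$ uniformly,
\[
B_1(\D)\subset C\,\overline{\textstyle\sum_{j\ge0}B_1(\D_j)}.
\]
Fix $J$ and put $a=s+d\gamma$. For $j\le J$, Lemma \ref{halving} codes $B_1(\D_j)$ with $O(2^{jd})$ bits to accuracy $O(2^{-ja})$; for $j=0$ this is trivial. The set has dimension $O(2^{jd})$, so $O(2^{jd}(1+J-j))$ bits give accuracy $O(2^{-Ja}2^{j-J})$.

For $j>J$, apply Lemma \ref{halving} with $m=2^{Jd}(j-J)^{-3}$. This uses $O(2^{Jd}(j-J)^{-2})$ bits and gives accuracy $O(2^{-Ja}2^{-(j-J)s}(j-J)^{3\gamma})$. All but finitely many levels use a single ball about $0$. Summing over $j$, we have coded $B_1(\D)$ with $O(2^{Jd})$ bits to accuracy $O(2^{-Ja})$. Monotonicity of $\epsilon_n$ completes the proof.
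\end{proof}

\subsection{Metric entropy bounds in $L^p$}
\begin{theorem}\label{lp-upper}
If $1\le p\le\infty$ and $(k,p)\ne(0,\infty)$, then $\epsilon_n(K)_{L^p(\Omega)}\lesssim n^{-\alpha}$.
\end{theorem}
The smoothness of $\mathbb{P}_k^d$ in $L^p$ is $k+1/p$, which decreases with $p$. We will show that the balancing exponent increases by exactly the amount needed to compensate. This requires signs that are good in $L^2$ and $L^\infty$ at once. We obtain them by combining Matou\v{s}ek's chaining argument \cite{mat95} with the Gaussian partial coloring method of Gluskin and Giannopoulos \cite{gluskin,giannopoulos}.

\begin{lemma}\label{coloring}
Suppose that $T\subset[-1,1]^m$ contains a Euclidean $t\sqrt m$-net of size at most $C_0t^{-2d}$ for each $0<t\le1$. Let $e_1,\dots,e_m$ lie in a Hilbert space. Then there is $\chi\in\{-1,0,1\}^m$ with at least $m/10$ non-zero entries such that
\[
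\sup_{v\in T}|\chi\cdot v|\lesssim_{d,C_0}m^{\frac12-\frac1{2d}},\qquad\Big\|\sum_i\chi_ie_i\Big\|^2\le80\sum_i\|e_i\|^2.
\]
\end{lemma}
\begin{proof}
Let $T_0=\{0\}$, and for $i\ge1$ let $T_i$ be the net with $t=2^{-i}$. A link of level $i$ is the difference between a point of $T_i$ and a chosen nearest point of $T_{i-1}$. There are at most $C_02^{2di}$ such links, each of length at most $2^{1-i}\sqrt m$. Sums containing at most one link from each level are dense in $T$.

Let $i_0=\lfloor(\log_2m)/(2d)\rfloor$. Put $\lambda_j=4^j$ for $j<0$ and $\lambda_j=j+1$ for $j\ge0$. For $A\ge1$, let $S$ be the symmetric convex set of all $y\in\R^m$ such that $\|\sum_iy_ie_i\|^2\le20\sum_i\|e_i\|^2$ and
\[
|y\cdot v|\le A\lambda_{i-i_0}2^{1-i}\sqrt m\quad\text{for all $i\ge1$ and all links $v$ of level }i.
\]
Summing over the levels gives $\sup_T|y\cdot v|\lesssim A2^{-i_0}\sqrt m$ for $y\in S$. So it suffices to find $\chi$ in $2S$.

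Let $\varphi(\lambda)=-\log\mathbb{P}(|g|\le\lambda)$ for a standard normal variable $g$. The series $C_0\sum_{j\in\mathbb{Z}}2^{2dj}\varphi(A\lambda_j)$ converges and tends to $0$ as $A\to\infty$. Choose $A$ so that it is at most $1/16$. By \v{S}id\'ak's inequality \cite{sidak}, the Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures. Using Markov's inequality for the quadratic constraint, we find that $S$ has Gaussian measure at least $0.95e^{-m/16}\ge e^{-m/8}$.

By the symmetry of $S$, each translate $S+\varepsilon/2$ with $\varepsilon\in\{\pm1\}^m$ has measure at least $e^{-m/8}e^{-m/8}$. Hence some point lies in at least $2^me^{-m/4}>e^{0.44m}$ translates. A Hamming ball of radius $m/10$ has at most $e^{0.33m}$ elements, so two of the corresponding sign vectors $\varepsilon,\varepsilon'$ differ in more than $m/10$ places. Take $\chi=(\varepsilon-\varepsilon')/2\in S-S=2S$.
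\end{proof}

\begin{proof}[Proof of Theorem \ref{lp-upper}]
We may assume $p\ge2$. Closed $L^p$ balls are then closed in $L^2$, so the choice of closure in the definition of $K$ does not matter. Dividing $(\omega,b)$ by $|\omega|_\infty$ moves $\omega$ to one of the $2d$ faces of $[-1,1]^d$. By homogeneity, it therefore suffices to treat maps
\[
\cP(z)=\sigma_k(\omega(z)\cdot x+b(z)),\qquad z\in[0,1]^d,
\]
where $\omega$ and $b$ are affine in $z$ and $|\omega(z)|\ge1$. We interpolate with degree $\kappa=k$.

Let $h=2^{-j}$ and $e\in E_j$. Then $e=\sum_{i=0}^Ma_i\sigma_k(L_i)$, where $M=\binom{d+k}{d}$, $\sum_i|a_i|\lesssim1$, and the functions $L_i(x)=\omega_i\cdot x+b_i$ satisfy $|\omega_i-\omega_0|\le Ch$ and $|L_i-L_0|\le Ch$ on $[-R,R]^d$. Interpolation reproduces polynomials of degree $k$ in $z$, so $\sum_ia_iL_i^k=0$. Hence, within $[-R,R]^d$, the function $e$ vanishes outside the slab $|L_0|\le Ch$, and
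\[
\|e\|_\infty\lesssim h^k,\qquad\|e\|_2\lesssim h^{k+\frac12}.
\]
We claim that there is a probability measure $\nu_e$ on half-spaces such that
\begin{equation}\label{crossing}
|e(x)-e(y)|\lesssim h^k\,\nu_e\{H:H\text{ contains exactly one of }x,y\},\qquad x,y\in\Omega.
\end{equation}
For $k=0$, take the uniform measure on the half-spaces $\{L_i\ge0\}$. For $k\ge1$, the derivative of $e$ in a direction $v$ is $O(h^{k-1}|\omega_0\cdot v|+h^k|v|)$ in the slab and zero outside it. Integrating from $x$ to $y$ gives
\[
|e(x)-e(y)|\lesssim h^{k-1}|I\cap[-Ch,Ch]|+h^k|x-y|,
\]
where $I$ is the interval with endpoints $L_0(x)$ and $L_0(y)$. So we may take $\nu_e$ to be the average of the law of $\{L_0\ge t\}$, with $t$ uniform in $[-Ch,Ch]$, and the laws of $\{x_i\ge t\}$, $1\le i\le d$, with $t$ uniform in $[-R,R]$.

Now let $e_1,\dots,e_m\in E_j$. Put $v(x)=ch^{-k}(e_i(x))_{i=1}^m$, with the constant $c$ chosen so that $v(x)\in[-1,1]^m$. By \eqref{crossing}, $m^{-1}|v(x)-v(y)|^2$ is at most a constant times the probability that a half-space drawn from $m^{-1}\sum_i\nu_{e_i}$ separates $x$ and $y$. Haussler's theorem for the dual family shows that Lemma \ref{coloring} applies to $T=v(\Omega)$ and the Hilbert space $L^2(\Omega)$. H\"older's inequality then gives
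\[
\Big\|\sum_i\chi_ie_i\Big\|_p\lesssim\big(h^{k+\frac12}m^{\frac12}\big)^{\frac2p}\big(h^km^{\frac12-\frac1{2d}}\big)^{1-\frac2p}=h^sm^{1-\gamma},
\]
where $s=k+\frac1p>0$ and $\gamma=\frac12+\frac1{2d}-\frac1{pd}$. We repeat this on the indices with $\chi_i=0$ until all have received a sign. Since $\gamma<1$, the bounds form a geometric series, and $E_j$ is $(\gamma,C2^{-js})$-balanced. Theorem \ref{general} finishes the proof, because $\gamma+s/d=\alpha$.
\end{proof}

\subsection{Gelfand width bounds in $L^p$}
\begin{theorem}\label{gelfand-upper}
If $2\le p\le\infty$ and $(k,p)\ne(0,\infty)$, then the upper bounds in \eqref{main-gelfand} hold. In particular, $d^n(K)_{L^p(\Omega)}\lesssim n^{-\alpha}$ for $1\le p\le2$.
\end{theorem}
The measurements must be functionals of $f$ itself, rather than of a representation of $f$. For this reason we now subdivide $\Omega$.

\begin{proof}
For each open dyadic cube $Q$ meeting $\Omega$, choose $\binom{d+k}{d}$ points of $Q\cap\Omega$ at which the Vandermonde determinant of degree $k$ is at least half its supremum in absolute value. By Cramer's rule, the Lagrange polynomials are bounded by $2$ on $Q\cap\Omega$. Replace the point evaluations by averages $\lambda_{Q,i}$ over balls in $Q\cap\Omega$, so small that the dual polynomials $l_{Q,i}$ are bounded by $3$ on $Q\cap\Omega$. With $Q$ ranging over the cubes of side $2^{-j}$, and $\pi_{-1}=0$, define
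\[
\pi_jf=\sum_{Q,i}\lambda_{Q,i}(f)\,l_{Q,i}\mathbf{1}_{Q\cap\Omega},\qquad T_jf=\big(\lambda_{Q,i}(f-\pi_{j-1}f)\big)_{Q,i}.
\]
For $g=\sigma_k(L)\in\mathbb{P}_k^d$, the error $g-\pi_jg$ is $O(2^{-jk})$ on the $O(2^{j(d-1)})$ cubes that meet $\{L=0\}$, and zero on the others. Thus $\pi_jf\to f$ in $L^2$ for all $f\in K$. Since $\pi_jf-\pi_{j-1}f=\pi_j(f-\pi_{j-1}f)$, we obtain for $f\in K$
\begin{equation}\label{coefficients}
\|f\|_p\lesssim\sum_{j\ge0}2^{-jd/p}|T_jf|_p,\qquad|T_jf|_\infty\lesssim2^{-jk},\qquad|T_jf|_2\lesssim\rho_j:=2^{-jk+j(d-1)/2}.
\end{equation}

We claim that for $j\ge1$ and real $m>0$ there is a closed subspace of codimension $O(m)$ on which all $f\in K$ satisfy
\begin{equation}\label{one-level}
|T_jf|_2\lesssim\rho_j\sqrt{\log(2+2^{jd}/m)/m}.
\end{equation}
For $m<1$ this holds on the whole space. Otherwise, divide $S^{d-1}\times[c_1,c_2]$ into $O(2^{jd})$ cells of diameter at most $2^{-j}$. The hyperplanes from one cell meet a total of $O(2^{j(d-1)})$ cubes of level $j-1$, and on these cubes every $L$ from the cell is $O(2^{-j})$. Let $g,g'$ have parameters $\theta,\theta'$ in this cell. If $k\ge1$, it follows that $|T_j(g-g')|_2\lesssim\rho_j2^j|\theta-\theta'|$. If $k=0$, then $|T_j(g-g')|_2^2\lesssim\rho_j^2\int|g-g'|\,d\nu$, where the probability measure $\nu$ is the average of the $\lambda_{Q,i}$ belonging to these cubes and their children. Using Haussler's theorem when $k=0$, we see that the image of a cell under $T_j$ is covered by $O(t^{-2d-2})$ balls of radius $t\rho_j$. Distribute the cells evenly into $\lceil m\rceil$ groups. By Dudley's bound, the image of each group has Gaussian width $O(\rho_j\sqrt{\log(2+2^{jd}/m)})$. Lemma \ref{pieces} now gives \eqref{one-level}.

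Put $a=(d-1)(\beta-\frac12)$, so that $2^{-jd/p}\rho_j=2^{-ja}$, and fix $J\ge1$. Suppose first that $a>0$. Impose $T_jf=0$ for $j\le J$, and use \eqref{one-level} with $m=2^{Jd}(j-J)^{-2}$ for $j>J$. The total codimension is $O(2^{Jd})$. Since $|\cdot|_p\le|\cdot|_2$,
\[
\|f\|_p\lesssim2^{-Jd/2}\sum_{j>J}2^{-ja}(j-J)^{3/2}\lesssim2^{-J(k+\frac12+\frac dp)},
\]
which is the first bound in \eqref{main-gelfand}.

Now let $a\le0$. Put $u_j=1+|j-J|$, except that $u_j=1$ when $a=0$ and $j\le J$. Impose $T_0f=0$ and use \eqref{one-level} with $m=J2^{J(d-1)}u_j^{-2}$ for $j\ge1$. This gives $|T_jf|_2\lesssim2^{-jk}2^{(j-J)(d-1)/2}u_j^{3/2}$. In \eqref{coefficients}, use $|\cdot|_p\le|\cdot|_2$ for $j\le J$ and $|\cdot|_p\le|\cdot|_2^{2/p}|\cdot|_\infty^{1-2/p}$ for $j>J$ to get
\[
\|f\|_p\lesssim2^{-J(d-1)\beta}\Big(\sum_{j\le J}2^{(J-j)a}u_j^{3/2}+\sum_{j>J}2^{-(j-J)(k+\frac1p)}u_j^{3/2}\Big).
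\]
If $a<0$, the bracket is $O(1)$ and the codimension is $O(J2^{J(d-1)})$. If $a=0$, the bracket is $O(J)$ and the codimension is $O(J^22^{J(d-1)})$. These are the other two bounds.
\end{proof}

\subsection{Metric entropy bounds in high dimensions}\label{hd-section}
Here and in Section \ref{hd-lower-section} we work in the setting of \eqref{main-hd}. Unmarked norms are those of $L^2(\mu)$, and \emph{implied constants depend only on $k$}.

\begin{theorem}\label{hd-upper}
For all $d\ge2$ and $n\ge d^{k+1}$, we have $\epsilon_n(K)_{L^2(\mu)}\lesssim F(n)$.
\end{theorem}

To control the constants we use global polynomials. For $\ell\ge1$, let $P_\ell$ be the orthogonal projection onto the polynomials of degree less than $\ell$. Its rank is $D_\ell=\binom{d+\ell-1}{d}$. Put
\[
\tau_\ell=\sqrt{\frac{d}{\ell(\ell+d)}},\qquad\eta_\ell=d^{-k/2}\tau_\ell^{k+\frac12},\qquad\Lambda_\ell=d\log(1+\min(\ell,d)),
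\]
so that $F(n)=\eta_\ell\sqrt{\Lambda_\ell/n}$ for $\ell=\ell(n,d)$. Directly from the definitions,
\begin{equation}\label{doubling}
\tau_\ell/2\le\tau_{2\ell}\le\tau_\ell/\sqrt2,\qquad(2\ell)^{-1}\le\tau_\ell\le\ell^{-1/2},\qquad D_{2\ell}\ge2D_\ell.
\end{equation}
In particular $\ell(2n,d)\le2\ell(n,d)+1$, and so $F(n')\eqsim F(n)$ for $n\le n'\le2n$.

Under $\mu$, the variable $\omega\cdot x$ has a density $w(t)$ proportional to $(1-t^2)^{(d-1)/2}$. We have $w\lesssim\sqrt d$ everywhere and $w\eqsim\sqrt d$ for $|t|\le d^{-1/2}$. The orthonormal polynomials $p_j$ for $w$ are Gegenbauer polynomials. They satisfy \cite{szego}
\begin{equation}\label{ode}
\begin{gathered}
((1-t^2)wp_j')'=-j(j+d)wp_j,\\
\max_{[-1,1]}|p_j|=p_j(1),\qquad\max_{[-1,1]}|p_j'|=p_j'(1)=\frac{j(j+d)}{d+1}p_j(1).
\end{gathered}
\end{equation}
We also need three facts about ridge polynomials \cite[Section 3]{petrushev}. The function $p_j(\omega\cdot x)$ lies in the range of $P_{j+1}-P_j$, which has dimension $\binom{d+j-1}{j}$. Moreover,
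\begin{equation}\label{ridge}
\begin{gathered}
\langle p_j(\omega\cdot x),p_j(\omega'\cdot x)\rangle=\frac{p_j(\omega\cdot\omega')}{p_j(1)},\\
\E_\omega\langle f,p_j(\omega\cdot x)\rangle^2=\binom{d+j-1}{j}^{-1}\|(P_{j+1}-P_j)f\|^2,
\end{gathered}
\end{equation}
where the expectation is over a uniform $\omega\in S^{d-1}$.

\begin{lemma}\label{tails}
Let $\ell\ge k+1$. For $\theta=(\omega,b)$ put $r_\theta=(I-P_\ell)\sigma_k(\omega\cdot x+b)$, and let $\Delta(\theta,\theta')=|\omega-\omega'|+\sqrt d\,|b-b'|$. Then
\[
\|r_\theta\|\lesssim\eta_\ell,\qquad\|r_\theta-r_{\theta'}\|\lesssim\eta_\ell\big(\Delta(\theta,\theta')/\tau_\ell\big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal{E}_{l,i}(f)$ be the distance from $f$ to the univariate polynomials of degree less than $l$ in $L^2((1-t^2)^iw)$. By \eqref{ode}, with $d+2i$ in place of $d$, differentiation takes the orthonormal polynomials for the $i$-th weight to orthogonal polynomials for the next weight, with squared norms $j(j+d+2i)$. Integrating by parts, we get for Lipschitz $f$
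\[
\mathcal{E}_{l,i}(f)\le(l(l+d))^{-1/2}\mathcal{E}_{l-1,i+1}(f').
\]
Let $h=\tau_\ell/\sqrt d$. Applying this $k$ times gives $\|r_\theta\|\lesssim h^k\mathcal{E}_{\ell-k,k}(\sigma_0(\cdot+b))$. Replace the step by a linear ramp of width $h$. This changes it by $O((h\sqrt d)^{1/2})$, and the derivative of the ramp has norm $O((\sqrt d/h)^{1/2})$. One more application gives $\|r_\theta\|\lesssim d^{1/4}h^{k+1/2}=\eta_\ell$.

Next let $b=b'$ and $\delta=|\omega-\omega'|$, and expand $\sigma_k(t+b)=\sum_ja_jp_j(t)$. By \eqref{ode} and \eqref{ridge},
\[
\|r_\theta-r_{\theta'}\|^2=2\sum_{j\ge\ell}a_j^2\Big(1-\frac{p_j(\omega\cdot\omega')}{p_j(1)}\Big)\le\sum_{j\ge\ell}a_j^2\min(4,\delta^2/\tau_j^2)\le4\sum_{j\ge\ell}a_j^2(\delta/\tau_j)^{1/2}.
\]
Apply the first bound to each block $2^i\ell\le j<2^{i+1}\ell$. By \eqref{doubling} the resulting series is geometric, with sum $O(\eta_\ell^2(\delta/\tau_\ell)^{1/2})$.

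Finally let $\omega=\omega'$. If $k=0$, then $\|r_\theta-r_{\theta'}\|^2\lesssim\sqrt d\,|b-b'|=\eta_\ell^2\Delta/\tau_\ell$. If $k\ge1$, differentiate in $b$ and use the first bound for $k-1$ to get $\|r_\theta-r_{\theta'}\|\lesssim\eta_\ell\Delta/\tau_\ell$. These estimates suffice when $\Delta\le\tau_\ell$, and the first bound suffices otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hd-upper}]
Let $\ell\ge k+1$ and $m\ge D_\ell$. The parameter set is covered by $(C/\tau_\ell)^d$ cells of $\Delta$-diameter at most $\tau_\ell$, and each cell by $(C/t)^{d+1}$ sets of diameter at most $t\tau_\ell$, with $C$ absolute. If $\ell\le d$, then $1/\tau_\ell\le\sqrt{2\ell}$. If $\ell>d$, then $1/\tau_\ell\le\ell\sqrt{2/d}$ and $D_\ell\ge(\ell/d)^d$. In both cases the cells can be divided into $m$ groups of $e^{O(\Lambda_\ell)}$ cells each. By Lemma \ref{tails} and Dudley's bound, the functions $r_\theta$ from one group have Gaussian width $O(\eta_\ell\sqrt{\Lambda_\ell})$. Lemma \ref{pieces} gives
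\begin{equation}\label{high-part}
\epsilon_{Cm}((I-P_\ell)K)\lesssim\eta_\ell\sqrt{\Lambda_\ell/m}.
\end{equation}

Now suppose that $n\ge\max(D_{k+1},d^{k+1/2})$, and let $\ell=\ell(n,d)\ge k+1$. Put $\ell_i=2^i(k+1)$ and choose $J$ with $\ell_J\le\ell<2\ell_J$. Then
\[
K\subset P_{\ell_0}K+\sum_{0\le i<J}P_{\ell_{i+1}}(I-P_{\ell_i})K+(I-P_{\ell_J})K.
\]
By \eqref{high-part}, the last set is coded with $O(n)$ bits to accuracy $O(F(n))$. The same holds for the first set: it has radius at most $3^k$ and dimension $O(d^k)$, and $F(n)\gtrsim n^{-C}$, so $O(d^k\log n)=O(n)$ bits suffice.

The $i$-th middle set has dimension at most $n_i:=D_{\ell_{i+1}}\le2^{i+1-J}n$. By \eqref{high-part} with $m=n_i$, it is coded with $O(n_i)$ bits to accuracy
\[
O\big(2^{(J-i)(k+\frac12)}\eta_\ell\sqrt{\Lambda_\ell/n_i}\big)=O\big(F(n)(n/n_i)^{k+1}\big).
\]
Hence $O(n_i\log(2n/n_i))$ bits give accuracy $F(n)n_i/n$. Since $n_{i+1}\ge2n_i$, the bits sum to $O(n)$ and the accuracies to $O(F(n))$.

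We have shown that $\epsilon_{C_1n}(K)\lesssim F(n)$ for an integer $C_1=C_1(k)$. Given $n\ge d^{k+1}$, apply this to $\lfloor n/C_1\rfloor$ and use the doubling property of $F$. For fixed $k$ this is legitimate for all but finitely many pairs $(n,d)$, and those are absorbed into the constant.
\end{proof}

\section{Lower Bounds for Shallow Neural Networks}\label{lower}
\subsection{Lower bounds in $L^p$}
We return to a general domain and a fixed dimension.

\begin{theorem}\label{lp-lower}
For $1\le p\le\infty$,
\[
6\epsilon_n(K)_{L^p}\ge b_n(K)_{L^p}\gtrsim n^{-\alpha},\qquad d^n(K)_{L^p}\gtrsim\max\big(n^{-\alpha},n^{-\frac1p-\frac{2k+1}{2d}},n^{-\beta}\big).
\]
\end{theorem}

Fix a non-zero $\phi\in C_c^\infty((0,1)^d)$. For small $h>0$, let $I_h$ be the set of $i\in\mathbb{Z}^d$ with $h(i+[0,1]^d)\subset\Omega$, so that $|I_h|\eqsim h^{-d}$. For $a\in\R^{I_h}$ put $f_a(x)=\sum_ia_i\phi(x/h-i)$. The second estimate below is a case of the embedding in \cite{maosx}. The Gelfand bound comes from using the two together.

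\begin{lemma}\label{bumps}
We have $\|f_a\|_\cK\lesssim h^{-k}|a|_1$ and $\|f_a\|_\cK\lesssim h^{-k-\frac12}|a|_2$.
\end{lemma}
\begin{proof}
For $f\in C_c^\infty(\R^d)$, Fourier inversion in polar coordinates gives $f(x)=\int_{S^{d-1}}\mathcal{R}_\omega f(\omega\cdot x)\,d\omega$, where $\mathcal{R}_\omega f$ is the real univariate function with Fourier transform $c_d|r|^{d-1}\hat f(r\omega)$. Apply Taylor's formula of degree $k$ to $\mathcal{R}_\omega f$ at $-R$. On $[-R,R]$ the remainder is an integral of translates of $\sigma_k$, and the polynomial part is spanned by $k+1$ fixed functions $(t+b)^k$ with $R<b\le c_2$. Therefore
\[
\|f\|_\cK\lesssim\sum_{j=0}^{k+1}\int_{S^{d-1}}\|(\mathcal{R}_\omega f)^{(j)}\|_{L^1[-R,R]}\,d\omega.
\]
By Cauchy--Schwarz and Plancherel, this is $O(\|f\|_{H^s})$ with $s=k+(d+1)/2$. The bound $\|f_a\|_{H^s}\lesssim h^{d/2-s}|a|_2$ holds for integers $s$ because the supports are disjoint, and for half-integers by interpolation. This proves the second estimate.

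The functions $r^j|r|^{d-1}\hat\phi(r\omega)$ are bounded in $H^1(\R)$ uniformly in $\omega$, so $\|(\mathcal{R}_\omega\phi)^{(j)}\|_{L^1(\R)}\lesssim1$. The profile of $\phi(x/h-i)$ is $\mathcal{R}_\omega\phi(t/h-\omega\cdot i)$, whose $j$-th derivative has $L^1$ norm $O(h^{1-j})$. Each bump thus has variation norm $O(h^{-k})$, which gives the first estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lp-lower}]
Take $h=cn^{-1/d}$ with $c$ so small that $|I_h|\ge2n$. By Kashin's theorem \cite{kashin}, $\R^{2n}$ has an $n$-dimensional subspace on which $|a|_1\gtrsim\sqrt n\,|a|_2$. On this subspace,
\[
\|f_a\|_p\gtrsim h^d|a|_1\gtrsim h^{d/2}|a|_2\gtrsim n^{-\alpha}\|f_a\|_\cK.
\]
Hence $b_n\gtrsim n^{-\alpha}$, and $d^n\ge b_{n+1}\gtrsim n^{-\alpha}$. An $n$-dimensional ball of radius $r$ contains at least $3^n$ points at mutual distances greater than $r/3$, so $\epsilon_n\ge b_n/6$.

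Now fix $n$ linear functionals on $L^p(\Omega)$ and any small $h$ with $|I_h|\ge2n$. Let $\Pi$ be the orthogonal projection of $\R^{I_h}$ whose kernel consists of those $a$ for which all the functionals vanish on $f_a$. Its trace is at most $n$, so some coordinate vector $e_i$ satisfies
\[
|\Pi e_i|_2^2=e_i\cdot\Pi e_i\le n/|I_h|\le1/2.
\]
Put $a=e_i-\Pi e_i$. The functionals vanish on $f_a$, and $a_i\ge1/2$ implies $\|f_a\|_p\gtrsim h^{d/p}$. Apply the first estimate of Lemma \ref{bumps} to $e_i$ and the second to $\Pi e_i$. This gives $\|f_a\|_\cK\lesssim h^{-k}(1+\sqrt{nh^{d-1}})$, and so
\[
d^n(K)_{L^p}\gtrsim\frac{h^{k+d/p}}{1+\sqrt{nh^{d-1}}}.
\]
The choices $h=cn^{-1/d}$ and $h=cn^{-1/(d-1)}$ give the two remaining bounds.
\end{proof}

\subsection{Lower bounds in high dimensions}\label{hd-lower-section}
We use the notation of Section \ref{hd-section}, and constants again depend only on $k$.

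\begin{theorem}\label{hd-lower}
For all $d\ge2$ and $n\ge d$, we have $\epsilon_n(K)_{L^1(\mu)}\gtrsim F(n)$.
\end{theorem}

The constructions in \cite{makovoz,sx} fix nearly orthogonal ridge functions and store a bounded number of bits in each coefficient. To reach $F(n)$, we store about $\Lambda_\ell$ bits in the direction of each ridge function. The direction varies in a cluster that has $e^{c\Lambda_\ell}$ distinguishable members but is close to a subspace of small dimension. We separate the clusters by orthogonalizing these subspaces, a block version of the Gram--Schmidt step in \cite[Section 4]{sx}. Let $\Pi_W$ denote the orthogonal projection onto $W$, and fix $\delta=1/50$.

\begin{lemma}\label{clusters}
Let $A\subset L^2(\mu)$ be convex, and let $u\in A$ be a random unit vector. Suppose that $u$ is conditionally symmetric given a random variable $Y$, and let $V=V(Y)$ be a subspace of dimension at most $q$. Suppose that for an integer $m\ge1$ and numbers $\Lambda\ge6\log2$ and $B$:
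\begin{enumerate}
\item[(a)] $\mathbb{P}(\|u-z\|\le1/4\mid Y)\le e^{-\Lambda}$ for all $z\in L^2(\mu)$ and all values of $Y$;
\item[(b)] $\E\|u-\Pi_Vu\|^2\le\delta^2$;
\item[(c)] $\E\|\Pi_Wu\|^2\le4\delta^2$ for every fixed subspace $W$ of dimension at most $mq$;
\item[(d)] $\E u(x)^2\le B$ and $\E u(x)^4\le B^2m$ for all $x$.
\end{enumerate}
Then $\epsilon_n(A)_{L^1(\mu)}\ge c_Bm^{-1/2}$ for $1\le n\le m\Lambda/6$, where $c_B>0$ depends only on $B$.
\end{lemma}
\begin{proof}
Take independent copies $(Y_i,V_i,u_i)$, $1\le i\le m$, and put $S=\sum_iu_i\in mA$. Let $W_i=V_1+\dots+V_i$, $W_0=\{0\}$, and $Q_i=\Pi_{W_i}-\Pi_{W_{i-1}}$. The $Q_i$ are mutually orthogonal projections. Since $W_{i-1}$ is independent of $u_i$, (b) and (c) give
\[
\E\|u_i-Q_iu_i\|^2=\E\|u_i-\Pi_{W_i}u_i\|^2+\E\|\Pi_{W_{i-1}}u_i\|^2\le5\delta^2.
\]
Given $Y_1,\dots,Y_m$, the $u_j$ are independent and symmetric, so cross terms have mean zero. Also $\sum_{i\ne j}\|Q_iu_j\|^2\le\|u_j-Q_ju_j\|^2$ for each $j$. Hence
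\[
\E\sum_i\|Q_iS-u_i\|^2=\sum_i\E\|Q_iu_i-u_i\|^2+\sum_j\sum_{i\ne j}\E\|Q_iu_j\|^2\le10\delta^2m.
\]
By (d), $\E\|S\|_4^4\le4B^2m^2$. Markov's inequality shows that the event
\[
\mathcal{A}=\Big\{\sum_i\|Q_iS-u_i\|^2\le40\delta^2m,\quad\|S\|_4\le2\sqrt{Bm}\Big\}
\]
has probability at least $1/2$. Fix values of the $Y_i$ for which its conditional probability is at least $1/2$, and condition on them from now on.

Consider an $L^1$ ball of radius $c_B\sqrt m$ containing a value $z$ taken by $S$ on $\mathcal{A}$. If $\mathcal{A}$ occurs and $S$ lies in this ball, then for small enough $c_B$,
\[
\|S-z\|\le\|S-z\|_1^{1/3}\|S-z\|_4^{2/3}\le\delta\sqrt m.
\]
It follows that $\sum_i\|u_i-Q_iz\|^2\le(\sqrt{40}+1)^2\delta^2m<m/32$. So $\|u_i-Q_iz\|\le1/4$ for at least $m/2$ indices. By (a) and independence, this has probability at most $2^me^{-m\Lambda/2}\le e^{-m\Lambda/3}\le e^{-2n}$. Since $2^ne^{-2n}<1/2$, no collection of $2^n$ such balls covers $mA$.
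\end{proof}

\begin{proof}[Proof of Theorem \ref{hd-lower}]
For $d\le7$ we have $F(n)\eqsim n^{-\alpha}$, and Theorem \ref{lp-lower} applies. Let $d\ge8$, $\ell=\ell(n,d)$ and $\ell_*=\min(\ell,d)$, and put
\[
\Lambda=\tfrac{d-2}{2}\log(4\ell_*),\quad m=\lceil6n/\Lambda\rceil,\quad r=r_0\sqrt{\ell_*},\quad s=s_0\ell_*,\quad L=2^a\ell+1,\quad\tau=\lceil N_0/\tau_L\rceil^{-1}.
\]
Here $r_0,s_0,a,N_0$ are large absolute integers, chosen in this order. We take $N_0\ge2r_0$, so that $r\tau\le1/2$ by \eqref{doubling}. Note that $\Lambda\eqsim\Lambda_\ell$, $\Lambda\ge6\log2$ and $m\le3n$.

Fix a non-zero $\Psi\in C_c^\infty(0,1)$ and let $h=\tau/\sqrt d$. For integers $0\le b<1/\tau$, let $\psi_b(t)=\kappa_b\Psi'(t/h-b)$, normalized in $L^2(w)$. These functions have disjoint supports in $[0,d^{-1/2}]$, and $\kappa_b\eqsim\tau^{-1/2}$. Choose the index $b$, a sign $\varepsilon$, an orthogonal matrix $O$ and a point $\xi\in S^{d-2}$ independently and uniformly. Set
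\[
\omega=O\big(\sqrt{1-r^2\tau^2},\,r\tau\xi\big),\qquad u(x)=\varepsilon\psi_b(\omega\cdot x),\qquad Y=(O,b).
\]
Then $\omega$ is uniform on $S^{d-1}$ and independent of $b$. We verify the hypotheses of Lemma \ref{clusters}. In (a)--(c), the constants $C$ are absolute and independent of $r_0,s_0,a,N_0$.

\emph{Condition (a).} Fix $Y$ and $\varepsilon$. If $\xi$ and $\xi'$ both give functions within $1/4$ of $z$, their inner product is at least $7/8$. Let $\vartheta\le\pi/3$ be the angle between the two directions. Two-dimensional marginals of $\mu$ have density at most $d$, so the supports overlap in measure at most $dh^2/\sin\vartheta$. The inner product is therefore at most $C\tau/\sin\vartheta$. Since $\sin\vartheta\ge r\tau|\xi-\xi'|/2$, we obtain $|\xi-\xi'|\le C/r$. Choose $r_0$ so that this is at most $(4\ell_*)^{-1/2}$. A cap of Euclidean radius $t\le1$ in $S^{d-2}$ has probability at most $t^{d-2}$, which proves (a).

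\emph{Condition (b).} For a unit vector $v\perp\omega$,
\[
\int\psi_b'(\omega\cdot x)^2(v\cdot x)^2\,d\mu=\int\psi_b'(t)^2\frac{1-t^2}{d+1}w(t)\,dt\le\frac{C}{dh^2}=\frac{C}{\tau^2}.
\]
Thus, for fixed $Y$, the map $\xi\mapsto\psi_b(\omega\cdot x)\in L^2(\mu)$ has derivative of norm at most $Cr$ in each unit tangent direction. Expand this map in spherical harmonics on $S^{d-2}$, and let $V$ be the span of the coefficients of degree less than $s$. Then $\dim V\le q:=\binom{d+s}{d}$. The Laplace--Beltrami eigenvalues are $j(j+d-3)$, so
\[
\E\|u-\Pi_Vu\|^2\le\frac{C(d-2)r^2}{s(s+d-3)}\le\frac{Cr_0^2}{s_0}.
\]
Choose $s_0$ so that this is at most $\delta^2$.

\emph{Condition (c).} We first choose $a$ so that
\begin{equation}\label{room}
mq\le\delta^2D_L.
\end{equation}
Let $\Phi(y)=\sum_{i=1}^d\log(1+y/i)$, which equals $\log\binom{d+y}{d}$ for integers $y$. This function is concave with $\Phi(0)=0$, and $\Phi(2y)-\Phi(y)$ is increasing. Since $\ell_*\le d$, we have for $y\ge\ell_*$
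\[
\Phi(2y)-\Phi(y)\ge\sum_{j=\ell_*+1}^{2\ell_*}\log\Big(1+\frac dj\Big)\ge\ell_*\log\Big(1+\frac d{2\ell_*}\Big)\ge\frac{\ell_*}5\log\Big(e+\frac{ed}{\ell_*}\Big)\ge\frac{\Phi(\ell_*)}5.
\]
Hence $\log D_L\ge\Phi(\ell)+a\Phi(\ell_*)/5$. On the other hand, $n<D_{\ell+1}=e^{\Phi(\ell)}$, so $\log(mq)\le\log3+\Phi(\ell)+s_0\Phi(\ell_*)$. As $\Phi(\ell_*)\ge1$, a large absolute $a$ gives \eqref{room}.

Next we bound the low degree part of $u$. Let $g$ be a univariate polynomial of degree less than $L$ with $\|g\|_{L^2(w)}=1$. By \eqref{ode}, $\int(1-t^2)(g')^2w\le d/\tau_L^2$. On $[0,d^{-1/2}]$ we have $1-t^2\ge1/2$ and $|w'/w|\le\sqrt d$. Integration by parts and Cauchy--Schwarz give
\[
\Big|\int\psi_bgw\Big|=\kappa_bh\Big|\int\Psi(t/h-b)\Big(g'+g\frac{w'}w\Big)w\Big|\le Ch\frac{\sqrt d}{\tau_L}\le\frac C{N_0}.
\]
The projection $P_L$ acts on a ridge function by truncating the Gegenbauer series of its profile. So $\|P_Lu\|\le\delta$ once $N_0$ is large.

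For the high degree part, suppose that $P_Lf=0$. For fixed $\omega$, the $1/\tau$ functions $\psi_b(\omega\cdot x)$ are orthonormal and lie in the closed span of the $p_j(\omega\cdot x)$. Bessel's inequality and \eqref{ridge} give
\[
\E\langle f,u\rangle^2\le\tau\sum_{j\ge L}\E\langle f,p_j(\omega\cdot x)\rangle^2\le\tau\binom{d+L-1}{L}^{-1}\|f\|^2=\frac{\tau L}{dD_L}\|f\|^2\le\frac{\|f\|^2}{D_L},
\]
where we used $\tau\le\tau_L\le d/L$. Apply this to the images under $I-P_L$ of an orthonormal basis of $W$. By \eqref{room}, $\E\|\Pi_W(I-P_L)u\|^2\le\delta^2$. Together with $\|P_Lu\|\le\delta$, this proves (c).

\emph{Condition (d).} The four integers are now fixed, so $\tau\eqsim\tau_\ell$. For given $x$ and $\omega$, at most one $\psi_b(\omega\cdot x)$ is non-zero. Therefore $\E u(x)^2\lesssim1$ and $\E u(x)^4\lesssim1/\tau$. We also have $n\gtrsim\Lambda_\ell/\tau_\ell$. For $\ell\le3$ this follows from $n\ge d$, and for $\ell\ge4$ from
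\[
n\ge D_\ell\ge\binom{d+\ell-1}{3}\gtrsim d\ell^2\gtrsim\Lambda_\ell/\tau_\ell.
\]
Consequently $1/\tau\lesssim m\lesssim n/\Lambda_\ell$, and (d) holds with an absolute constant $B$.

Finally, Taylor's formula with integral remainder gives
\[
\|u\|_\cK\le\|\psi_b^{(k+1)}\|_{L^1(\R)}\lesssim\tau^{-1/2}h^{-k}\lesssim1/\eta_\ell.
\]
We may thus apply Lemma \ref{clusters} with $A=C_k\eta_\ell^{-1}K$, and conclude that
\[
\epsilon_n(K)_{L^1(\mu)}\gtrsim\eta_\ell m^{-1/2}\gtrsim\eta_\ell\sqrt{\Lambda_\ell/n}=F(n).\qedhere
\]
\end{proof}

\section{Conclusion}
We have determined the order of the metric entropy of the ReLU$^k$ variation ball in every $L^p$ in which it is compact. On the Euclidean ball, for $p\le2$ and $n\ge d^{k+1}$, we have done so uniformly in the dimension. We have also found the order of the Bernstein widths and the decay exponent of the Gelfand widths.

Two questions are not settled here. When $k+d/p\le(d-1)/2$, our bounds on the Gelfand widths differ by a power of $\log n$, and we do not know whether a logarithm is necessary. We also do not know the dependence of the entropy on $d$ for $p>2$. The lower bound of Theorem \ref{hd-lower} remains valid in that range, but our balancing argument does not track the dimension.

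\end{document}
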